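\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{Why Does a Semi-supervised GAN Classify Correctly?\\ A Short Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Xiang explain GAN-based semi-supervised learning (GAN-SSL) through three
propositions: an optimal discriminator is an optimal supervised classifier, the generator
objective is a perturbed Jensen--Shannon divergence, and under a separation assumption the
discriminator is correct on the whole data manifold. We give shorter, direct proofs. The
first two propositions are read off from one identity. The third follows from a one-line
sign computation, which needs fewer hypotheses and shows more: at every real data point the
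correct logit is positive and all the others are negative. The equality in the second
proposition requires a condition that is used in its original proof but missing from its
statement. We state this condition and show that it cannot be omitted.
\end{abstract}

\section{Introduction}
Labels are expensive, while unlabeled samples are usually plentiful. Semi-supervised
learning tries to turn the latter into a better classifier, and generative adversarial
networks (GANs)~\cite{goodfellow} offer one way to do so. In the GAN-SSL method of Salimans
et al.~\cite{salimans}, a $K$-class classifier receives one extra class for generated
samples and so doubles as a discriminator.

Building on Dai et al.~\cite{dai}, Liu and Xiang~\cite{liu} gave conditions under which this
discriminator is correct on both labeled and unlabeled data. Their main result consists of
three propositions. Its proof constructs an auxiliary discriminator twice and argues by
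contradiction three times. We ask: \textbf{how little is needed to prove this result?}
Our propositions are numbered as in~\cite{liu}, and no result of that paper is used.

First, we describe a discriminator by two independent coordinates, its class probabilities
and its probability of ``real''. Up to a constant, the objective is then the supervised
objective in the first coordinate minus a divergence in the second. Hence
\textbf{one identity determines all optimal discriminators} (Proposition~\ref{prop1}).

Second, we set the divergence to zero, and \textbf{the same identity gives the generator
objective} (Proposition~\ref{prop2}). Here the statement of~\cite{liu} needs a correction.
Its hypothesis gives only an inequality, and equality holds under the extra condition
introduced in its proof. We also determine in which sense the generator is imperfect.

Furthermore, on unlabeled data we compare each logit with zero instead of with the other
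logits. \textbf{Every wrong logit is negative, so the positive one is correct}
(Proposition~\ref{prop3}). Neither optimality nor connectedness is used.

Overall, the result rests on two displayed equations, \eqref{eq:key} and \eqref{eq:sign}.
The earlier proofs are already elementary. Our contribution is to remove their indirect
steps while keeping or strengthening what they establish.

\section{Related Work}
The optimal binary discriminator and its Jensen--Shannon value are due to Goodfellow et
al.~\cite{goodfellow}. Our Lemma~\ref{lem1} is their computation with the remainder kept.
Salimans et al.~\cite[Section~5]{salimans} split the loss into supervised and unsupervised
parts, give the formula $Z/(1+Z)$ used below, and state the population optimum without
proof. The same split is the cross-entropy decomposition of Zhou et
al.~\cite[Lemma~2]{zhou}. That the softmax normalizer is a free parameter, independent of
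the class probabilities, is the central observation of Grathwohl et al.~\cite{grathwohl}.
We claim none of these ingredients as new.

The closest proofs are those of~\cite{dai} and~\cite{liu}, and we know of no later
simplification of them. Dai et al.\ prove Proposition~\ref{prop1}(1) for a perfect
generator. They also introduce the idea behind Proposition~\ref{prop3}, which is to place a
generated feature on the segment between two real features and use the linearity of the
logits. Liu and Xiang extend the first argument to arbitrary generators and adapt the
second to their own assumption. We keep the segment idea and use it directly.

\section{Theoretical Analysis}
Let $K\ge2$, and let $p$ and $p_G$ be the data and generator densities on $\mathbb{R}^n$.
Labeled pairs have law $p(x,y)$, with marginal $p$. A discriminator $D=(\omega,f)$ has
logits $\ell_k(x)=\omega_k^Tf(x)$ for $k\le K$, and $P_D(\cdot|x)$ is the softmax of
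$(\ell_1,\dots,\ell_K,0)$. With $Z=\sum_{k\le K}e^{\ell_k}$, put
\begin{equation}\label{eq:coord}
q_k=P_D(k|x,k\le K)=\frac{e^{\ell_k}}{Z},\qquad d=P_D(y\le K|x)=\frac{Z}{1+Z}.
\end{equation}
The GAN-SSL game is $\min_G\max_D J_{GD}$, where
\begin{equation}\label{eq:game}
J_{GD}=L(q)+\int\big[p\log d+p_G\log(1-d)\big],\qquad
L(q)=\E_{(x,y)\sim p(x,y)}\log q_y(x),
\end{equation}
and $L$ is the supervised objective.

As in~\cite{liu}, the discriminator has infinite capacity, meaning that every measurable
vector of logits is available. The map \eqref{eq:coord} has the inverse
$e^{\ell_k}=q_kd/(1-d)$, so \emph{$q$ and $d$ can be chosen independently}. Finite logits
give all pairs with $q$ in the open simplex and $0<d<1$. One may also admit the boundary
values of $q$ and $d$, as~\cite{liu} does implicitly when it uses $p/p_G$ without
restricting the supports. Lemma~\ref{lem1} and Propositions~\ref{prop1} and~\ref{prop2}
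hold under either convention.

We use two textbook facts, with $0\log0=0$. The binary divergence
$\kl(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$ is nonnegative, convex in $b$, and zero
exactly when $b=a$. The Jensen--Shannon divergence
\[
JS(p\|p_G)=\frac12\int\Big[p\log\frac{2p}{p+p_G}+p_G\log\frac{2p_G}{p+p_G}\Big]
\]
lies in $[0,\log2]$ and is zero exactly when $p_G=p$. ``Almost everywhere'' (a.e.) refers
to the measure with density $p+p_G$. The key lemma is proved here, and the propositions in
the Appendix.

\subsection{Optimal discriminator on labeled data}
Fix $G$. Let $d^*=p/(p+p_G)$, with $d^*=1/2$ where both densities vanish, and let
\[
R(d)=\int(p+p_G)\,\kl(d^*\|d).
\]

\begin{lemma}\label{lem1}
Every discriminator $D=(q,d)$ satisfies
\begin{equation}\label{eq:key}
J_{GD}=L(q)-R(d)+2JS(p\|p_G)-2\log2 .
\end{equation}
Moreover $\inf R=0$, and $R(d)=0$ exactly when $d=d^*$ a.e.
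\end{lemma}

\begin{proof}
The integrand in \eqref{eq:game} equals
$[p\log d^*+p_G\log(1-d^*)]-(p+p_G)\,\kl(d^*\|d)$, and the bracket integrates to
$2JS(p\|p_G)-2\log2$. The rest follows from the properties of $\kl$. The infimum is $0$
even with finite logits, because convexity gives
$R\big((1-t)d^*+t/2\big)\le tR(1/2)\le 2t\log2$ for $0<t<1$.
\end{proof}

\begin{proposition}\label{prop1}
For any fixed $G$, a discriminator $(q,d)$ maximizes $J_{GD}$ if and only if $q$ maximizes
$L$ and $d=d^*$ a.e. In particular:\\
(1) if $(q,d)$ maximizes $L$, then $(q,d^*)$ maximizes $J_{GD}$ and has the same class
probabilities at every $x$;\\
(2) every maximizer of $J_{GD}$ maximizes $L$;\\
(3) every maximizer of $J_{GD}$ satisfies, almost everywhere,
\[
P_D(y\le K|x)=\frac{p(x)}{p(x)+p_G(x)},\qquad P_D(K+1|x)=\frac{p_G(x)}{p(x)+p_G(x)}.
\]
\end{proposition}

If only finite logits are admitted, part (1) presupposes $0<d^*<1$ a.e. So does the
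construction in~\cite{liu}, and by part (3) no maximizer exists otherwise.

Correctness on labeled data follows when the label is a function of $x$. In that case
$\sup L=0$, and a misclassified pair has $q_y\le1/2$. By \eqref{eq:key}, a discriminator
within $\eta$ of the supremum of $J_{GD}$ therefore has labeled error at most
$\eta/\log 2$.

\subsection{Optimal generator}
Suppose that $d=d^*$ a.e., as holds for every optimal discriminator, and write
$C(G)=J_{GD}$. Let $w(x,y)=\sum_{k\le K,\,k\ne y}e^{\ell_k(x)}$ be the total weight of the
wrong classes. The hypothesis of~\cite{liu}, that $(K-1)e^{\ell_k(x)}\le\epsilon$ for all
$k\neq y$, implies $w\le\epsilon$. Define
\[
C_\epsilon(G)=-KL(p\|p-\epsilon p_G)+2JS(p\|p_G)-2\log2 ,
\]
where $-KL(p\|p-\epsilon p_G)=\E_{x\sim p}\log(1-\epsilon p_G/p)$ and the logarithm of a
nonpositive number is $-\infty$.

\begin{proposition}\label{prop2}
Let $0\le\epsilon<1$.\\
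(1) If $d=d^*$ a.e.\ and $w\le\epsilon$ almost surely, then $C(G)\ge C_\epsilon(G)$.
If $w=\epsilon$ almost surely, equality holds.\\
(2) The perfect generator $p_G=p$ minimizes $C_\epsilon$ if and only if $\epsilon=0$, and
it is then the only minimizer.
\end{proposition}

Proposition~2 of~\cite{liu} states the equality under the upper bound alone, but its proof
goes on to assume $e^{\ell_y}=p/p_G-\epsilon$, which is $w=\epsilon$. Part (1) thus contains
what is proved there. Part (2) is argued only informally in~\cite{liu}.

The imperfection in part (2) comes from holding $\epsilon$ fixed while $G$ varies. In the
unrestricted game, Lemma~\ref{lem1} gives $\sup_DJ_{GD}=\sup L+2JS(p\|p_G)-2\log2$, whose
only minimizer is $p_G=p$. The informal conclusion of~\cite{liu} that the generator is
always imperfect must therefore be read as a statement about $C_\epsilon$.

\medskip\noindent\textbf{Case Study: the Upper Bound Does Not Give Equality.}
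Let the label be a function of $x$, and let $p_G=p$ and $d=1/2$. For $0\le\delta<\epsilon$,
give each wrong class the probability $q_k=\delta/(K-1)$. Then $Z=1$ and
$(K-1)e^{\ell_k}=\delta<\epsilon$ for $k\ne y$, but
\[
C(G)=\log(1-\delta)-2\log2>\log(1-\epsilon)-2\log2=C_\epsilon(G).
\]
This discriminator is optimal for $\delta=0$. For small $\delta>0$ it has finite logits and
is arbitrarily close to optimal.

\subsection{Optimal discriminator on unlabeled data}
Write the data manifold as $\Omega=\bigcup_{k\le K}\Omega^k$, where $\Omega^k$ carries
class $k$. Let $\Omega_{\mathcal G}$ be the generated manifold, and call the points of
$\Omega_{\mathcal G}\setminus\bar\Omega$ \emph{fake}. In this subsection $D=(\omega,f)$ is
any discriminator with finite features. The four conditions of~\cite{liu} read as follows.

\begin{assumption}\label{assump1}
\mbox{}\\
(1) At each labeled point, the logit of its label exceeds the other $K-1$ logits.\\
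(2) At each point of $\Omega$, some $\ell_k$ is positive. At each fake point,
$\ell_1,\dots,\ell_K$ are all negative.\\
(3) Every connected subdomain of every $\Omega^j$ holds a labeled point.\\
(4) For every $x\in\Omega^k$ and $j\ne k$, there are a labeled point $x_j\in\Omega^j$, a
fake point $x_g$ and $\alpha\in(0,1)$ with $f(x_g)=\alpha f(x)+(1-\alpha)f(x_j)$.
\end{assumption}

\noindent\textbf{The Role of Optimality.}
Liu and Xiang also require $(D,G)$ to solve the game. We drop this requirement, and doing so
matters. At an exact solution of the unrestricted game, $p_G=p$ and $Z=1$ a.e., which
leaves no logit positive and violates (2).

\begin{proposition}\label{prop3}
Under conditions (1), (2) and (4) of Assumption~\ref{assump1}, for every $k\le K$, every
$x\in\Omega^k$ and every class $j\neq k$ in $\{1,\dots,K\}$,
\[
\omega_k^Tf(x)>0>\omega_j^Tf(x).
\]
\end{proposition}

This differs from~\cite[Proposition~3]{liu} and~\cite[Proposition~2]{dai} in three ways.
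\begin{enumerate}
\item Both earlier proofs select the largest wrong logit, suppose that it is at least the
correct one, deduce that it is positive, and reach a contradiction. Ours computes the sign
of an arbitrary wrong logit.
\item Unlike~\cite{liu}, we treat labeled and unlabeled points together and do not invoke
condition (3).
\item The earlier conclusion is $\ell_k(x)>\ell_j(x)$. Ours places the fixed threshold $0$
between the two, so the sign of $\ell_k$ alone identifies $\Omega^k$ within $\Omega$.
\end{enumerate}

\noindent\textbf{The Role of Assumption~\ref{assump1}(4) on Synthetic Data.}
Take $K=2$ and $(\ell_1,\ell_2)(x)=f(x)=x\in\mathbb{R}^2$. Let
$\Omega^1=[1,2]\times[-4,-3]$ and $\Omega^2=[-4,-3]\times[1,2]$, with labeled points
$(1,-3)$ and $(-3,1)$, and let $\Omega_{\mathcal G}=[-2,-\frac12]^2$. All four conditions
hold, with $\alpha=1/2$, so Proposition~\ref{prop3} is not vacuous. If $\Omega^1$ is
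enlarged to $[1,2]\times[-4,3]$, conditions (1)--(3) still hold, but the point $(1,3)$ is
misclassified. Hence (3) cannot replace (4).

\section{Conclusions}
The identity \eqref{eq:key} gives the optimal discriminators (Proposition~\ref{prop1}) and
the generator objective (Proposition~\ref{prop2}). The sign computation \eqref{eq:sign}
gives correctness on the whole data manifold (Proposition~\ref{prop3}). The short proofs
also show that the guarantee on unlabeled data comes from the sign and segment conditions of
Assumption~\ref{assump1}, and not from solving the game. We leave open when the training of
a finite network produces those conditions.

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop1}}
\begin{proof}
The coordinates $q$ and $d$ vary independently, and $\sup L\in[-\log K,0]$ is finite. So by
Lemma~\ref{lem1}, $J_{GD}$ falls short of its supremum by $\big(\sup L-L(q)\big)+R(d)$.
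Both terms are nonnegative, and they vanish together exactly when $q$ maximizes $L$ and
$d=d^*$ a.e. Part (1) is the ``if'' direction, and parts (2) and (3) are the ``only if''
direction.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop2}}
\begin{proof}
(1) Since $d=d^*$, almost surely $1/Z=p_G/p$, and so
$q_y=1-w/Z\ge1-\epsilon p_G/p$, with equality when $w=\epsilon$. (Where $p_G=0$, we have
$Z=\infty$ and both sides equal $1$.) Take logarithms and expectations, and substitute in
\eqref{eq:key} with $R(d)=0$.

(2) The only minimizer of $C_0=2JS(p\|p_G)-2\log2$ is $p$. For $\epsilon>0$, choose a set
$A$ of $p$-mass $a\in(0,\epsilon)$. For $1<t<1/\epsilon$, let $p_G=tp$ on $A$ and
$p_G=\frac{1-ta}{1-a}\,p$ elsewhere, which is a density because $ta<1$. Since $JS\le\log2$,
we get $C_\epsilon(G)\le a\log(1-\epsilon t)\to-\infty$ as $t\uparrow1/\epsilon$. The value
at $p_G=p$ is the finite number $\log(1-\epsilon)-2\log2$, so it is not a minimum.
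\end{proof}

\subsection*{Proof of Proposition~\ref{prop3}}
\begin{proof}
For any $j\neq k$, take $x_j$, $x_g$ and $\alpha$ from condition (4). Conditions (1) and (2)
give $\ell_j(x_j)>0>\ell_j(x_g)$, so by linearity
\begin{equation}\label{eq:sign}
\alpha\,\ell_j(x)=\ell_j(x_g)-(1-\alpha)\,\ell_j(x_j)<0 .
\end{equation}
The positive logit that condition (2) provides at $x$ is therefore $\ell_k(x)$.
\end{proof}

\end{document}
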